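\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\Dm}{\mathbf{D}}
\newcommand{\Nm}{\mathbf{N}}
\newcommand{\Um}{\mathbf{U}}
\newcommand{\Vm}{\mathbf{V}}
\newcommand{\Wm}{\mathbf{W}}
\newcommand{\Xm}{\mathbf{X}}
\newcommand{\Ym}{\mathbf{Y}}
\newcommand{\Zm}{\mathbf{Z}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Hc}{\mathcal{H}}

\begin{document}
\title{Permutation Recovery in High and Low Noise:\\
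One Derivative for Both Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the probability that isotropic Gaussian noise changes
the ordering of an $n$-dimensional random vector. Jeong, Dytso and Cardone
found its first-order behavior in the low and high noise regimes by two
separate arguments. Here both theorems are derived, under their original
hypotheses, from one elementary fact: the consecutive differences of an
i.i.d. sample with a square-integrable density have a continuously
differentiable joint survival function. Applied to the data, this fact gives
the low noise theorem. Applied to the noise, it gives the high noise
theorem. The argument also closes a gap in the original low noise proof for
unbounded densities.
\end{abstract}

\section{Introduction}
A ranking is often computed from scores that have been perturbed, either by
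measurement error or on purpose for privacy. It is then natural to ask how
likely the ranking is to be right. For Gaussian noise of standard deviation
$\sigma$, Jeong, Dytso and Cardone~\cite{JDC21} answered this question at
both ends of the noise range. Their main result has two parts. As
$\sigma\to0$, the probability of error is asymptotic to an explicit multiple
of $\sigma$. As $\sigma\to\infty$, the advantage over random guessing is
asymptotic to an explicit multiple of $1/\sigma$.

The goal of this paper is a single short proof of both parts. Orderings are
invariant under positive scaling, so high noise is a small perturbation of
the noise by the data, just as low noise is a small perturbation of the data
by the noise. In each regime the {\em large} vector is i.i.d. We therefore
condition on the {\em small} vector, and in both cases what remains is to
differentiate the same function at the origin. Besides calculus, the proof
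uses Fubini's theorem, dominated convergence, the Cauchy--Schwarz inequality
and the continuity of translation in $L^2$.

Section~\ref{sec:frame} sets up the model. Section~\ref{sec:linear} derives
the error formula for linear decoders. Section~\ref{sec:iso} proves the
differentiation lemma and states the two asymptotic theorems, which are
deduced from it in Appendices~\ref{app:low} and~\ref{app:high}. Their whole
proof consists of identity~\eqref{eq:Pc}, Lemma~\ref{lem:main} and these two
appendices. Theorems carry the same numbers as in~\cite{JDC21}, and no
result of that paper is assumed.

\subsection{Related work}
The hypothesis testing formulation is due to Jeong, Dytso, Cardone and
Poor~\cite{JDCP20a,JDCP20b}. The three theorems below, and the reduction to
spacings in~\eqref{eq:Pc}, are from~\cite{JDC21}. There, the low noise proof
expands the error event by inclusion--exclusion. It controls the
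intersections through negative association of Gaussian vectors and a formula
for the joint density of two spacings. The high noise proof differentiates
indicators by means of Dirac deltas, and then evaluates a Gaussian
probability conditioned on a tie. Lemma~\ref{lem:main} replaces both
arguments. In particular, simultaneous inversions never have to be
estimated, because a function with continuous partial derivatives is
differentiable.

The same authors later obtained Taylor expansions of the error probability
for other noise laws~\cite{JDC22}; see also the journal
version~\cite{JDC24} and the dissertation~\cite{Jeong24}. We did not have
the full texts of these three works, so our step-by-step comparison is
with~\cite{JDC21}, and we claim no priority for the closed forms in
Remarks~\ref{re:slope} and~\ref{re:alpha}. Noisy rankings of a growing
number of items were studied in~\cite{HM10,GLM}.

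The ingredients of Lemma~\ref{lem:main} are classical. Differentiating a
joint distribution function by fixing one coordinate is standard in
stochastic programming~\cite{Prekopa}. For $n=2$, the lemma is the
computation that produces $\int f^2$ in the efficiency of the Wilcoxon test;
see, e.g.,~\cite{HL56,Olshen}. First-order expansions of rank probabilities
under small shifts go back to Hoeffding~\cite{Hoeffding} and
Terry~\cite{Terry}, whose likelihood ratio argument we borrow in
Remark~\ref{re:alpha}.

\section{Notation and Model}
\label{sec:frame}
\noindent{\bf Notation.}
We fix $n\ge2$ and write $[1:n]=\{1,\dots,n\}$. Inequalities between
vectors, and the negative part $\xv^-=\max\{-\xv,\zero\}$, are taken
entrywise. The $i$-th standard basis vector is $\ev_i$, the Euclidean norm
is $\|\cdot\|$, the $L^2(\R)$ norm is $\|\cdot\|_2$, and $\phi$ is the
standard normal density. For a permutation $\pi$ of $[1:n]$, define
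$T_\pi:\R^n\to\R^{n-1}$ and the cone $\Hc_\pi$ by
\begin{equation*}
(T_\pi\xv)_i=x_{\pi_{i+1}}-x_{\pi_i},\qquad
\Hc_\pi=\{\xv:T_\pi\xv\ge\zero\}.
\end{equation*}
For the identity permutation we write $T$.

\smallskip
The data vector $\Xm\in\R^n$ is exchangeable. Its entries are almost surely
distinct, or equivalently $\Pr(\Xm\in\Hc_\pi)=1/n!$, as is assumed
throughout~\cite{JDC21}. Its order statistics are
$X_{1:n}\le\dots\le X_{n:n}$, and $\Wm$ is the vector of spacings
\begin{equation*}
W_i=X_{i+1:n}-X_{i:n},\qquad i\in[1:n-1].
\end{equation*}
A decoder sees $\Ym=\Xm+\Nm$, where $\Nm\sim\mathcal N(\zero,K_\Nm)$ is
independent of $\Xm$, and must name the $\pi$ with $\Xm\in\Hc_\pi$. It
succeeds with probability $P_c$ and fails with probability $P_e=1-P_c$.

\section{Error Probability of a Linear Decoder}
\label{sec:linear}
A linear decoder, specified by an invertible matrix $A$ and a vector $\bv$,
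outputs $\pi$ when $\Ym\in A\Hc_\pi+\bv$. We include its error formula for
completeness. Let $Q_K(\tv)$ be the probability that a
$\mathcal N(\zero,K)$ vector is at least $\tv$.

\begin{theorem}
With $\tilde K_\pi=T_\pi A^{-1}K_\Nm A^{-T}T_\pi^T$, the linear decoder
satisfies
\begin{equation*}
P_c=\frac1{n!}\sum_\pi
\E\left[Q_{\tilde K_\pi}\!\left(-T_\pi A^{-1}(\Xm-\bv)\right)
\,\middle|\,\Xm\in\Hc_\pi\right].
\end{equation*}
\end{theorem}
\begin{IEEEproof}
The event $\Ym\in A\Hc_\pi+\bv$ reads
$T_\pi A^{-1}\Nm\ge-T_\pi A^{-1}(\Xm-\bv)$. The left side is
$\mathcal N(\zero,\tilde K_\pi)$ and independent of $\Xm$. Condition on
$\Xm$, and average over the $n!$ equally likely events $\Xm\in\Hc_\pi$.
\end{IEEEproof}

\section{The Isotropic Case}
\label{sec:iso}
From now on $\Nm=\sigma\Zm$ with $\Zm\sim\mathcal N(\zero,I_n)$. As
in~\cite{JDC21}, $P_e(\sigma)$ and $P_c(\sigma)$ refer to the decoder that
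sorts $\Ym$, i.e., $A=I_n$ and $\bv=\zero$. This decoder is
optimal~\cite{JDCP20a}, although we do not use that fact.

\subsection{Error Probability and its Derivative}
If $\Xm\in\Hc_\pi$, the decoder is right when
$T_\pi\Ym=\Wm+\sigma T_\pi\Zm\ge\zero$. Given $\Xm$, the vector $T_\pi\Zm$
has the law of $\Vm=T\Zm$, whatever $\pi$ is. Hence
\begin{equation}\label{eq:Pc}
P_c(\sigma)=\Pr(\Wm+\sigma\Vm\ge\zero),
\end{equation}
with $\Wm$ and $\Vm$ independent. The next lemma expands this probability
when either summand is small.

\begin{lemma}\label{lem:main}
Let $U_1,\dots,U_n$ be i.i.d. with a density $f\in L^2(\R)$. For
$\tv\in\R^{n-1}$ and $i\in[1:n-1]$, put
\begin{align*}
G_f(\tv)&=\Pr\left(U_{j+1}-U_j\ge t_j,\ \forall j\in[1:n-1]\right),\\
c_i(f)&=\E\left[f(U_i)\,1_{\{U_1\le\dots\le U_{n-1}\}}\right].
\end{align*}
Then $G_f$ is continuously differentiable and
$\partial_iG_f(\zero)=-c_i(f)$. Moreover, for every random vector $\Dm$ with
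$\E\|\Dm\|<\infty$, as $\epsilon\to0$,
\begin{equation}\label{eq:expand}
\E[G_f(\epsilon\Dm)]
=\frac1{n!}-\epsilon\sum_{i=1}^{n-1}c_i(f)\,\E[D_i]+o(\epsilon).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix $i$, and write the points of $\R^n$ as
\begin{equation*}
\uv^s=(u_1,\dots,u_i,\ u_i+s,\ u_{i+1},\dots,u_{n-1}),
\end{equation*}
with $\uv\in\R^{n-1}$ and $s\in\R$. This change of variables preserves
volume, and $(T\uv^s)_i=s$. With $\Um=(U_1,\dots,U_{n-1})$, Fubini's theorem
gives
\begin{equation}\label{eq:slice}
G_f(\tv)=\int_{t_i}^\infty\! g(s,\tv)\,{\rm d}s,\quad
g(s,\tv)=\E[f(U_i+s)J_{s,\tv}],
\end{equation}
where $J_{s,\tv}$ is the indicator that $(T\Um^s)_j\ge t_j$ for all
$j\ne i$. Note that $g$ does not depend on $t_i$.

The function $g$ is continuous. Indeed, by Cauchy--Schwarz we have
$\E[f(U_i+s)]\le\|f\|_2^2<\infty$ and
\begin{align*}
|g(s',\tv')-g(s,\tv)|
&\le\|f\|_2\,\|f(\cdot+s')-f(\cdot+s)\|_2\\
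&\quad+\E\big[f(U_i+s)\,|J_{s',\tv'}-J_{s,\tv}|\big].
\end{align*}
Let $(s',\tv')\to(s,\tv)$. The first term tends to zero because translation
is continuous in $L^2$. For $j\ne i$, the variable $(T\Um^s)_j$ is, up to a
constant, a difference of two distinct entries of $\Um$, so it equals $t_j$
with probability zero. Thus $J_{s',\tv'}\to J_{s,\tv}$ almost surely, and
the second term tends to zero by dominated convergence.

By~\eqref{eq:slice}, the partial derivative
$\partial_iG_f(\tv)=-g(t_i,\tv)$ exists and is continuous, and at the origin
it equals $-c_i(f)$. Since $i$ was arbitrary, $G_f$ is continuously
differentiable.

Finally, $G_f(\zero)=1/n!$. Being bounded and differentiable at $\zero$, the
function $G_f$ satisfies $|G_f(\tv)-G_f(\zero)|\le C\|\tv\|$ for some $C$
and all $\tv$. So $(G_f(\epsilon\Dm)-G_f(\zero))/\epsilon$ is dominated by
$C\|\Dm\|$ and converges to $-\sum_ic_i(f)D_i$. Taking expectations
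gives~\eqref{eq:expand}.
\end{IEEEproof}

\subsection{Low Noise Regime}
Taking $f$ to be the density of the data gives the following result; see
Appendix~\ref{app:low}.

\begin{theorem}\label{thm:low}
Suppose that the entries of $\Xm$ are i.i.d. with density $f$, and that the
density $f_{X-X'}(x)=\int f(y)f(y+x)\,{\rm d}y$ of the difference of two
entries is finite for every $x\in\R$. Then
\begin{equation}\label{eq:low}
\lim_{\sigma\to0}\frac{P_e(\sigma)}{\sigma}
=\sum_{i=1}^{n-1}\frac{f_{W_i}(0^+)}{\sqrt\pi}.
\end{equation}
\end{theorem}

\begin{remark}\label{re:slope}
The proof shows that $f_{W_i}(0^+)=n!\,c_i(f)$. The sum $\sum_{i<n}f(U_i)$
is symmetric in $U_1,\dots,U_{n-1}$, so
$\sum_ic_i(f)=(n-1)\|f\|_2^2/(n-1)!$. The slope in~\eqref{eq:low} therefore
equals
\begin{equation*}
n(n-1)\|f\|_2^2/\sqrt\pi .
\end{equation*}
\end{remark}

\begin{remark}
The proof in~\cite[App.~A]{JDC21} relies on
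$f_{W_i,W_j}(0^+,0^+)<\infty$, which can fail for adjacent spacings. Take
$n=3$ and $f(x)=\frac35x^{-2/5}$ on $(0,1)$. Then $f\in L^2$, so the
hypothesis of Theorem~\ref{thm:low} holds by Cauchy--Schwarz. However,
$f\notin L^3$, and Fatou's lemma shows that
\begin{equation*}
f_{W_1,W_2}(u,v)=6\int f(x)f(x+u)f(x+u+v)\,{\rm d}x
\end{equation*}
tends to infinity as $u,v\downarrow0$. The present proof covers such
densities.
\end{remark}

\begin{remark}\label{re:exch}
An extension of~\eqref{eq:low} to exchangeable data is noted
in~\cite[Remark~1]{JDC21}. It holds whenever the densities $f_{W_i}$ and
$f_{W_i,W_j}$, $i<j$, are bounded near the origin and the limits
$f_{W_i}(0^+)$ exist. Appendix~\ref{app:exch} proves this, and shows that
pointwise finiteness cannot replace boundedness.
\end{remark}

\noindent{\bf Example~1.}
For $\mathrm{Unif}(a,b)$, $\mathrm{Exp}(\lambda)$ and $\mathcal N(0,1)$
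data, $\|f\|_2^2$ equals $\frac1{b-a}$, $\frac\lambda2$ and
$\frac1{2\sqrt\pi}$, respectively. The first two values recover the slopes
computed in~\cite{JDC21}. The third gives the slope $n(n-1)/(2\pi)$, for
which~\cite{JDC21} has upper and lower bounds. \hfill$\diamond$

\subsection{High Noise Regime}
In $\R^{n-1}$, consider the unit ball $\Bc$, the cone
$\Cc=\{\uv:u_1\le\dots\le u_{n-1}\}$, and the ellipsoid
$\Ec_i=\{\uv:\|\uv\|^2+u_i^2\le1\}$, whose $i$-th semi-axis is $1/\sqrt2$
and whose other semi-axes are $1$. Taking $f=\phi$ in Lemma~\ref{lem:main}
gives the following result; see Appendix~\ref{app:high}.

\begin{theorem}\label{thm:high}
Suppose that $\Xm$ is exchangeable with $\E\|\Xm\|<\infty$. Then
$P_e(\sigma)\to P_e(\infty)=1-1/n!$ as $\sigma\to\infty$, and
\begin{equation}\label{eq:high}
\lim_{\sigma\to\infty}\frac{P_e(\infty)-P_e(\sigma)}{1/\sigma}
=\frac1{\sqrt{2\pi}}\sum_{i=1}^{n-1}\alpha_i\,\E[W_i],
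\end{equation}
where $\alpha_i=\Vol(\Ec_i\cap\Cc)/\Vol(\Bc)$.
\end{theorem}

\begin{remark}\label{re:alpha}
The $\alpha_i$ can be expressed through normal order statistics. For
$\av\in\R^n$, the Gaussian likelihood ratio gives
\begin{equation*}
G_\phi(-\epsilon T\av)
=\E\left[1_{\{T\Zm\ge\zero\}}\,
e^{\epsilon\av^T\Zm-\epsilon^2\|\av\|^2/2}\right].
\end{equation*}
Differentiating at $\epsilon=0$ yields
$\sum_ic_i(\phi)(T\av)_i=\frac1{n!}\sum_ja_j\E[Z_{j:n}]$. Since
$c_i(\phi)=\alpha_i/\sqrt{2\pi}$ by Appendix~\ref{app:high}, the choice
$a_j=1_{\{j>i\}}$ gives
\begin{equation*}
\alpha_i=\frac{\sqrt{2\pi}}{n!}\sum_{j=i+1}^n\E[Z_{j:n}].
\end{equation*}
The choice $a_j=\E[X_{j:n}]$ shows that the limit in~\eqref{eq:high} is
$\frac1{n!}\sum_j\E[X_{j:n}]\,\E[Z_{j:n}]$.
\end{remark}

\noindent{\bf Example~2.}
Let $n=2$ and $\Xm\sim\mathcal N(\zero,I_2)$. Rotational invariance gives
$P_e(\sigma)=\arctan(\sigma)/\pi$, so both limits equal $1/\pi$. This agrees
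with Example~1, and with~\eqref{eq:high}, where $\alpha_1=1/\sqrt2$ and
$\E[W_1]=2/\sqrt\pi$. \hfill$\diamond$

\appendices
\section{Proof of Theorem~\ref{thm:low}}
\label{app:low}
Lemma~\ref{lem:main} applies because $\|f\|_2^2=f_{X-X'}(0)<\infty$. Summing
over the $n!$ orderings of $\Xm$, we have
\begin{equation*}
\Pr(\Wm\ge\tv)=n!\,G_f(\tv),\qquad\tv\ge\zero.
\end{equation*}
Taking $\tv=w\ev_i$ shows that $W_i$ has the continuous density
$-n!\,\partial_iG_f(w\ev_i)$ on $[0,\infty)$, so
$f_{W_i}(0^+)=n!\,c_i(f)$.

Since $\Wm\ge\zero$, the event in~\eqref{eq:Pc} is
$\{\Wm\ge\sigma\Vm^-\}$. Conditioning on $\Vm$ and using~\eqref{eq:expand},
we obtain
\begin{align*}
P_c(\sigma)&=n!\,\E[G_f(\sigma\Vm^-)]\\
&=1-\sigma\sum_{i=1}^{n-1}f_{W_i}(0^+)\,\E[V_i^-]+o(\sigma).
\end{align*}
As $V_i\sim\mathcal N(0,2)$, we have $\E[V_i^-]=1/\sqrt\pi$,
and~\eqref{eq:low} follows. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:high}}
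\label{app:high}
The vector $\Wm$ is integrable because $0\le W_i\le2\|\Xm\|$. Conditioning
on $\Wm$ in~\eqref{eq:Pc} and using~\eqref{eq:expand}, we obtain
\begin{align*}
P_c(\sigma)&=\E[G_\phi(-\Wm/\sigma)]\\
&=\frac1{n!}+\frac1\sigma\sum_{i=1}^{n-1}c_i(\phi)\,\E[W_i]+o(1/\sigma).
\end{align*}
It remains to express $c_i(\phi)$ as a volume. Let
$q(\uv)=\|\uv\|^2+u_i^2$. For every $r>0$,
\begin{equation*}
\Vol\{\uv\in\Cc:q(\uv)\le r\}=\alpha_i\Vol\{\uv:\|\uv\|^2\le r\},
\end{equation*}
since this is the definition of $\alpha_i$ when $r=1$, and both sides scale
as $r^{(n-1)/2}$. Integrating against $\frac12e^{-r/2}\,{\rm d}r$ gives
\begin{equation*}
\int_\Cc e^{-q(\uv)/2}\,{\rm d}\uv
=\alpha_i\int_{\R^{n-1}}e^{-\|\uv\|^2/2}\,{\rm d}\uv .
\end{equation*}
The left side is $(2\pi)^{n/2}c_i(\phi)$ by the definition of $c_i$, and the
right side is $(2\pi)^{(n-1)/2}\alpha_i$. Hence
$c_i(\phi)=\alpha_i/\sqrt{2\pi}$, and~\eqref{eq:high} follows.
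\hfill$\blacksquare$

\section{Details for Remark~\ref{re:exch}}
\label{app:exch}
Let $M$ bound the densities when their arguments lie in $[0,\delta]$, and
put $\Ac_i=\{W_i<\sigma V_i^-\le\delta\}$. By~\eqref{eq:Pc} and Chebyshev's
inequality, $P_e(\sigma)=\Pr(\bigcup_i\Ac_i)+O(\sigma^2)$. Conditioning on
$\Vm$ gives, for $i<j$,
\begin{align*}
\Pr(\Ac_i\cap\Ac_j)&\le M\sigma^2\,\E[V_i^-V_j^-],\\
\Pr(\Ac_i)/\sigma&\to f_{W_i}(0^+)\,\E[V_i^-],
\end{align*}
where the limit uses domination by $MV_i^-$. The Bonferroni inequalities
then give $P_e(\sigma)=\sum_i\Pr(\Ac_i)+O(\sigma^2)$, and
hence~\eqref{eq:low}.

To see that pointwise finiteness is not enough, take independent
$R\sim\mathrm{Unif}(0,1)$ and $S\sim\mathrm{Unif}(\frac13,\frac23)$, and let
$\Xm$ be a uniformly random rearrangement of $(0,RS,R)$. The spacings $RS$
and $R(1-S)$ have bounded densities, with limits $\E[1/S]$ and
$\E[1/(1-S)]$ at $0^+$. Their joint density is finite everywhere: it equals
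$3/(u+v)$ on an open triangle and vanishes elsewhere. By~\eqref{eq:Pc},
\begin{equation*}
\lim_{\sigma\to0}\frac{P_e(\sigma)}\sigma
=\E\left[\max\left\{\frac{V_1^-}{S},\frac{V_2^-}{1-S}\right\}\right].
\end{equation*}
The right side of~\eqref{eq:low} is the same expression with a sum in place
of the maximum. It is strictly larger, since
$\Pr(V_1<0,V_2<0)=\frac16$.

\end{document}
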